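# Personalized Pricing and Rebates for New Technologies on Undirected Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Bose (2025) obtain a price-dependent Bass model by averaging over a well-mixed population of myopic logit agents. We study their pricing problem and rebate game without averaging. There are $N$ heterogeneous agents on an arbitrary network with symmetric, non-negative peer weights, and a monopolist adapts individual prices to observed purchases.

First, we show that the optimal $T$-period profit equals the log-partition function of a ferromagnetic Ising model, up to $O(\Lambda\log T/T)$. The explicit scale $\Lambda$ is of order $N$ when each agent's total peer weight and stand-alone profit are bounded. Second, for every $2\le K\le T$, we give a policy that runs in time $K^{O(K)}\mathrm{poly}(N,T)$ and loses $O(\Lambda\log K/K)$. The dependence on the horizon is tight up to the logarithm: for each fixed $T\ge2$, polynomial-time policies lose $\Omega(\Lambda/T)$ in the worst case unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Third, we compute an approximately optimal fixed rebate in the multi-period game, with an explicit error bound.

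Negative prices are allowed in general. The prices we construct are non-negative if no agent's total peer weight exceeds the unit cost plus one.

## 1 Introduction

The model of Bass (1969) describes the market for a new product by one number, the fraction of people who own it. Wang and Bose (2025) add prices by letting each agent buy when a random utility, which rises with adoption and falls with price, is positive. They solve the monopolist's single-period problem, prove structural results for longer horizons under weak peer effects, and analyze a single-period rebate game. They close by asking how aggregate models relate to the richer agent-based models used in practice.

In an agent-based model, it matters who has adopted. A rooftop solar installation influences particular neighbors, so the value of a sale depends on all earlier sales. The firm's dynamic program has $2^N$ states, and a policymaker must anticipate its solution.

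Earlier work on networks treats other settings. Hartline, Mirrokni and Sundararajan (2008) make one individual offer to each buyer and obtain constant-factor approximations. In their uniform additive model on undirected networks, Fotakis and Siminelakis (2011) prove NP-hardness and achieve a ratio of $0.8229$. Candogan, Bimpikis and Ozdaglar (2012) study static prices for a divisible good. Makhdoumi, Malekian and Ozdaglar (2017) study dynamic prices for strategic buyers in a block model. For Bass dynamics on networks, Fibich, Golan and Schochet (2022) derive aggregate limits, and Fibich and Golan (2025) optimize promotion spending. We know of no earlier near-optimality guarantee for adaptive pricing in the logit adoption model on a general network.

In Section 3, we show that optimal pricing steers the final set of adopters toward an Ising distribution, whose free energy approximates the firm's profit. Ising laws are familiar from equilibrium and reversible logit choice (Blume 1993; Brock and Durlauf 2001). Here adoption is irreversible, and the law arises from the firm's optimization. The main obstacle is that purchases within a period are independent given the past, whereas the Ising law is correlated. We bound the cost of this constraint at a nearly optimal rate, without assuming weak peer effects or decay of correlations.

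Several ingredients have precedents.

- Log-sum value functions appear in pricing with exponential demand (Gallego and van Ryzin 1994) and in control with entropy costs (Todorov 2009).
- Our comparison process is a discrete version of the negative-fields localization of Chen and Eldan (2022), which builds on Chen, Feng, Yin and Zhang (2021). Controlling a posterior through a simple unbiased estimator follows the spirit of El Alaoui and Montanari (2022).
- The algorithm combines sparse sampling (Kearns, Mansour and Ng 2002) with standard cut encodings (Picard 1976; Ishikawa 2003).
- Liu and Yin (2026) already obtain coarse estimates of log-supermodular log-partition functions, and use them for subexponential approximate counting. We claim no novelty for estimating the free energy itself.

This paper makes three contributions, all for myopic logit agents, symmetric non-negative weights and individual prices.

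- We give a formula for the optimal adaptive profit, with error $O(\Lambda\log T/T)$ on every network (Theorem 1).
- We determine, up to a logarithmic factor, the worst-case accuracy achievable in polynomial time at each fixed horizon, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. We also show that symmetry cannot be dropped (Theorems 2 and 3).
- We approximately solve the multi-period rebate game. When agents share the same intrinsic utility and total peer weight, we show that adoption can tip at only one rebate level, which does not depend on the network (Theorem 4).

## 2 The Adoption Model on a Network

### 2.1 Agent Utilities and Prices

Agents $i=1,\dots,N$ have intrinsic utilities $p_i\in\mathbb R$ and peer weights $q_{ij}=q_{ji}\ge0$, with $q_{ii}=0$. Agent $i$'s total peer weight is $d_i=\sum_jq_{ij}$. Let $A_t$ be the set of agents who bought before period $t$, with $A_0=\emptyset$. The influence of any initial adopters can be absorbed into the $p_i$.

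In each period $t=0,\dots,T-1$, the firm quotes a price $\pi_{i,t}\in\mathbb R\cup\{+\infty\}$ to each $i\notin A_t$. Under a rebate $r$, she buys if
$$
p_i+\sum_{j\in A_t}q_{ij}-(\pi_{i,t}-r)+\varepsilon_{i,t}\ge0, \tag{1}
$$
where the shocks are independent standard logistic variables. Taking $p_i=p$, $q_{ij}=q/N$, a common price and $N\to\infty$ recovers the dynamics of Wang and Bose.

The firm knows the parameters and has unit cost $C$. A *policy* chooses prices from past purchases and may randomize. We write $J$ for its expected profit and $V=\sup J$ for the optimal profit.

### 2.2 Profit in Terms of Purchase Probabilities

Put $a_i=p_i+r-C$. Choosing a price is equivalent to choosing a purchase probability $y_{i,t}\in[0,1)$, through
$$
\pi_{i,t}-C=a_i+\sum_{j\in A_t}q_{ij}-\ln\frac{y_{i,t}}{1-y_{i,t}}. \tag{2}
$$
Set $y_{i,t}=0$ for $i\in A_t$. Let $\tau_i$ be the period in which $i$ buys, with $\tau_i=\infty$ if she never does. Define $R_i(y)=y\big(a_i-\ln\frac y{1-y}\big)$ and $R_i(0)=0$. Then
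$$
J=\mathbb E\sum_{i,t}R_i(y_{i,t})+\mathbb E\sum_{i,j}q_{ij}\mathbf 1\{\tau_j<\tau_i<\infty\}. \tag{3}
$$

We call the last sum the *peer revenue*. By symmetry, the firm collects the weight of a link exactly when its two endpoints buy in different periods. With $\Phi(S)=\sum_{\{i,j\}\subseteq S}q_{ij}$, the peer revenue is therefore
$$
\Phi(A_T)-\sum_t\Phi(A_{t+1}\setminus A_t).
$$
The conditional mean of $\Phi(A_{t+1}\setminus A_t)$ is $\sum_{i<j}q_{ij}y_{i,t}y_{j,t}\le\frac12\sum_id_iy_{i,t}^2$. Hence
$$
J\ge\tilde J:=\mathbb E\sum_{i,t}g_i(y_{i,t})+\mathbb E\,\Phi(A_T),
\qquad g_i(y):=R_i(y)-\tfrac12d_iy^2. \tag{4}
$$

## 3 The Optimal Pricing Problem

### 3.1 A Formula for the Optimal Profit

Define
$$
\theta_i=a_i-1+\ln T,\qquad f(S)=\sum_{i\in S}\theta_i+\Phi(S),\qquad Z=\sum_Se^{f(S)},\qquad \mu(S)=\frac{e^{f(S)}}Z,
$$
where $S$ ranges over sets of agents. The law $\mu$ is a ferromagnetic Ising measure. We measure errors using
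$$
v_i=1+\ln(1+e^{\theta_i})+d_i,\qquad \Lambda=\Big(N\sum_iv_i^2\Big)^{1/2},\qquad \eta(K)=\frac{8(1+\ln K)}K .
$$
Note that $N\le\sum_iv_i\le\Lambda$, and that $\eta$ decreases on $[1,\infty)$.

**Theorem 1.** *For every instance of Section 2 with $T\ge2$,*
$$
\ln Z-\eta(T)\Lambda\le V\le\ln Z .
$$
*Moreover, under any policy, the law $\nu$ of $A_T$ satisfies $\mathrm{KL}(\nu\|\mu)\le\ln Z-J$.*

The lower bound rests on the next result, proved in Appendix A. Let $\mathcal Y_i$ be the set of multiples of $T^{-2}$ in $[0,\frac12]$ that satisfy $y/(1-y)\le e^{a_i-1+d_i}$. By (2), these probabilities correspond to prices of at least $C+1-d_i$.

**Proposition 1.** *For $T\ge2$, some policy with all $y_{i,t}\in\mathcal Y_i$ has $\tilde J\ge\ln Z-(6+8\ln T)\Lambda/T$.*

*Proof of Theorem 1.* The lower bound follows from Proposition 1 and (4).

For the remaining claims, let $h$ denote binary entropy and $H$ Shannon entropy, both in nats. We have
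$$
R_i(y)=(a_i-1)y+h(y)+y+\ln(1-y)\le(a_i-1)y+h(y).
$$
Under a deterministic policy, purchases in a period are independent given the past. The chain rule gives
$$
\mathbb E\sum_{i,t}h(y_{i,t})=H(\tau)\le H(A_T)+\mathbb E|A_T|\ln T .
$$
The peer revenue is at most $\Phi(A_T)$, so (3) yields
$$
J\le\mathbb Ef(A_T)+H(A_T)=\ln Z-\mathrm{KL}(\nu\|\mu).
$$
For a randomized policy, condition on its random seed and use concavity of entropy. ∎

We can apply the upper bound to agent $i$ alone, treating the other agents' shocks as the firm's randomization. This shows that every policy satisfies
$$
\mathbb E\sum_tR_i(y_{i,t})\le\ln(1+e^{\theta_i}). \tag{5}
$$

Under $\mu$, the parameter $\theta_i$ is the log-odds that an isolated agent adopts. Bounded $\theta_i$ and large $T$ thus describe a slowly diffusing product that does not saturate its market. The rebate and the horizon enter $Z$ only through $r+\ln T$. Within the error of Theorem 1, doubling the selling season is worth a rebate of $\ln2$ to the firm.

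The formula also places the well-mixed population among all networks. If $\theta_i=\theta$ and $d_i=q$ for all $i$, evaluating $\mathbb Ef+H$ on product laws gives
$$
\ln Z\ge N\max_{F\in[0,1]}\{\theta F+qF^2/2+h(F)\}.
$$
The right side is the Curie–Weiss free energy, which the complete graph attains to leading order in $N$. For fixed $\theta,q$ and large $N,T$, the complete graph is therefore the least profitable of these networks.

The error in Theorem 1 is optimal up to the logarithm. Take a complete graph with equal weights, $\theta_i=0$, $N\ge2T$ and $d_i=q\ge8T$. Then $\ln Z\ge qN/2$. Any assignment of agents to $T$ periods places at least a fraction $1/(2T)$ of the links within a period. By (3) and (5),
$$
\ln Z-V\ge\frac{qN}{4T}-N\ln2\ge\frac{\Lambda}{16T}.
$$

### 3.2 Computing the Prices

The policy of Proposition 1 uses conditional marginals of $\mu$. The next policy does not need them. In running times, real arithmetic, logarithms, exponentials and uniform sampling have unit cost.

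**Theorem 2.** *For every instance of Section 2 and every integer $2\le K\le T$, there is a randomized policy with running time $K^{O(K)}\mathrm{poly}(N,T)$ such that*
$$
J\ge\ln Z-\eta(K)\Lambda\ge V-\eta(K)\Lambda .
$$
*It solves fewer than $2K$ minimum-cut problems, and its prices satisfy $\pi_{i,t}\ge C+1-d_i$. It also returns an estimate of $\ln Z$ whose error is at most $\eta(K)\Lambda$ with probability at least $2/3$.*

The proof is in Appendix B. The firm revises its plan fewer than $2K$ times, however large the network or long the season. Between revisions, it follows a schedule of purchase probabilities and adjusts prices through (2) as neighbors buy. If every $d_i\le C+1$, Theorems 1 and 2 also hold under the constraint $\pi\ge0$ used by Wang and Bose.

The guarantee is multiplicative under two further conditions. Suppose $\theta_i\ge-b$ for all $i$, where $b\ge0$, and $\Lambda\le\omega\sum_iv_i$. The second condition holds with $\omega=1$ when all $v_i$ are equal. We have
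$$
\ln Z\ge\sum_i\ln(1+e^{\theta_i})\ge N\ln(1+e^{-b}),\qquad \ln Z\ge\tfrac12\sum_id_i-bN .
$$
Thus $\Lambda=O_{b,\omega}(\ln Z)$, and the policy earns a fraction $1-O_{b,\omega}(\log K/K)$ of the optimum, however strong the peer effects are.

### 3.3 Limits of Efficient Pricing

For a fixed horizon, Theorem 2 with $K=T$ loses $O(\Lambda\log T/T)$ in polynomial time. Only the logarithm can be improved.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

1. *For each fixed $T\ge2$, no randomized polynomial-time policy achieves $J\ge V-c\Lambda/T$ on every instance. This holds even when the $p_i$ are equal, $\theta_i\in(-1,0]$ and $d_i=C$ for all $i$.*
2. *If non-negative asymmetric weights are allowed, no randomized polynomial-time policy achieves $J\ge V-c\Lambda$ on every instance with $T=N$.*

The proof, in Appendix C, uses connections to cuts and acyclic subgraphs that appear in the single-offer model (Hartline et al. 2008; Fotakis and Siminelakis 2011). With symmetric weights, the hard task is to keep neighbors from buying simultaneously, and its value shrinks like $1/T$. With asymmetric weights, the order of purchases matters even over a long horizon.

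## 4 Rebate Design in the Multi-Period Stackelberg Game

As in Wang and Bose (2025), a policymaker announces a fixed rebate $r$ and the firm responds. The policymaker receives $(1-\beta r)F_T$, where $\beta>0$ and $F_T=\mathbb E|A_T|/N$. Only $r\in[0,1/\beta]$ needs to be considered.

We now display the dependence on $r$ and set
$$
P(r)=\frac{\ln Z(r)}N,\qquad \bar F(r)=P'(r)=\frac{\mathbb E_\mu|S|}N .
$$
The function $P$ is convex on $\mathbb R$. Fix $2\le K\le T$ and let $\delta=\eta(K)\Lambda(1/\beta)/N$.

A *response* to $r\in[0,1/\beta]$ is any policy with $J\ge V(r)-\delta N$. This includes every exact best response. It also includes the policy of Theorem 2, because $\Lambda(r)$ increases with $r$.

**Theorem 4.** *Consider any instance of Section 2.*

1. *In time $K^{O(K)}\mathrm{poly}(N,T,1/\beta)$, one can compute $\hat r\in[0,1/\beta]$ such that, with probability at least $2/3$, the following holds. The policymaker's payoff under any response to $\hat r$ is at least her payoff under any response to any other rebate, minus $9\sqrt{\beta\delta}$.*
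2. *Suppose $p_i=p$ and $d_i=q$ for all $i$, and put*
$$
r_c=C+1-p-q/2-\ln T .
$$
*Then $\bar F(r_c)=1/2$, and $\bar F$ is convex below $r_c$ and concave above it. For $r\ne r_c$ in $[0,1/\beta]$ and every response to $r$,*
$$
\bar F'(r)\le\frac1{2|r-r_c|},\qquad |F_T-\bar F(r)|\le\sqrt{\frac{8\delta}{|r-r_c|}} .
$$

*Proof.* By Theorem 1, a response to $r$ earns at least $N(P(r)-2\delta)$. Using the same purchase probabilities under another rebate $r'$ changes the profit by $(r'-r)NF_T$. The upper bound of Theorem 1 at $r'$ then gives
$$
(r'-r)F_T\le P(r')-P(r)+2\delta\qquad\text{for all }r'\in\mathbb R. \tag{6}
$$

For part 1, put $n=\lceil1/(2\sqrt{\beta\delta})\rceil$, $s=1/(\beta n)$ and $r_j=js$ for $j=-1,\dots,n$. Taking medians of the estimates from Theorem 2, we obtain $\hat P_j$ such that, with probability at least $2/3$, $|\hat P_j-P(r_j)|\le\delta$ for all $j$. Set $\hat F_j=(\hat P_j-\hat P_{j-1})/s$. Let $\hat r$ be a grid point $r_j$, $0\le j\le n$, that maximizes $(1-\beta r_j)\hat F_j$, and call the maximum $G$.

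By (6) with $r'=r_{j-1}$, any response to $r_j$ has $F_T\ge\hat F_j-4\delta/s$. So $\hat r$ yields at least $G-4\delta/s$. It also yields at least zero.

Now let $r\in[r_{j-2},r_{j-1}]$ with $2\le j\le n$. Convexity and (6) with $r'=r+s$ give $F_T\le\hat F_j+4\delta/s$. The payoff at $r$ is thus at most $G+4\delta/s+2\beta s$. For $r\ge r_{n-1}$, it is at most $\beta s$. The loss from choosing $\hat r$ is therefore at most
$$
8\delta/s+2\beta s=8\beta\delta n+2/n\le8\sqrt{\beta\delta}+8\beta\delta .
$$
This proves the claim when $\sqrt{\beta\delta}\le1/8$. Otherwise it holds because payoffs lie in $[0,1]$.

For part 2, write $\chi_i=2\cdot\mathbf 1\{i\in S\}-1$. Up to a constant,
$$
f(S)=\frac14\sum_{i<j}q_{ij}\chi_i\chi_j+\frac{r-r_c}2\sum_i\chi_i .
$$
Reversing all signs gives $\bar F(r_c+x)=1-\bar F(r_c-x)$. By Griffiths, Hurst and Sherman (1970), the magnetization of a ferromagnetic Ising model with pair interactions is concave in a non-negative uniform field. This gives the stated shape. It also gives the derivative bound, since $\bar F$ rises by at most $1/2$ above $r_c$.

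Let $\rho=|r-r_c|$ and $0<s\le\rho/2$. On $[r-s,r+s]$ we have $\bar F'\le1/\rho$. Applying (6) with $r'=r\pm s$ yields
$$
|F_T-\bar F(r)|\le s/\rho+2\delta/s .
$$
If $8\delta\le\rho$, take $s=\sqrt{2\delta\rho}$. Otherwise the claimed bound exceeds one. ∎

Since $v_i(r)\le v_i(0)+r$, we have $\beta\delta\le\eta(K)(1+\beta\Lambda(0)/N)$. When $\beta\Lambda(0)/N$ is bounded, the policymaker's loss is $O(\sqrt{\log K/K})$, uniformly over networks.

Part 2 restricts where a small policy change can have a large effect. As $\delta\to0$, adoption approaches a curve whose slope is bounded away from $r_c$, uniformly in $N$. The network determines whether the market tips, but the only possible tipping point is $r_c$.

## 5 Conclusions

With symmetric non-negative peer effects and individual prices, the agent-based logit market has an approximate aggregate description on every network, given by an Ising free energy. This description yields pricing policies whose worst-case loss is optimal up to a logarithm, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. It also yields approximately optimal rebates.

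The constants are large, so the algorithm establishes tractability and is not yet a practical method. The factor $\log T$ between Theorems 2 and 3 remains open. Our results do not cover a single public price on a general network, forward-looking buyers, or other shock distributions.

## Appendix A: Proof of Proposition 1

We construct an ideal adoption process and show that the firm can realize nearly all of its sales.

**• Constructing the ideal process.**

Draw $X\sim\mu$. Give each $i\in X$ an independent uniform date $\sigma_i\in\{0,\dots,T-1\}$, and set $\sigma_i=\infty$ for $i\notin X$. Let $B_t=\{i:\sigma_i<t\}$, so that $B_T=X$. Given the history up to $B_t=B$, the law of $X$ is
$$
\mu_t(S\mid B)\propto\mu(S)\,(1-t/T)^{|S\setminus B|}\,\mathbf 1\{S\supseteq B\}.
$$
In particular, $(B_t)$ is a Markov chain.

Let $m_i(t,B)=\mu_t(i\in S\mid B)$. For $i\notin B$, put $w=e^{\theta_i}(1-t/T)$. The conditional odds of $i\in S$, given all other coordinates, lie in $[w,we^{d_i}]$. Hence
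$$
\frac w{1+w}\le m_i(t,B)\le we^{d_i}. \tag{7}
$$

For $t<T$, the law $\mu_t(\cdot\mid B)$ is a ferromagnetic Ising measure on the agents outside $B$. Under such a measure, increasing functions are non-negatively correlated (Fortuin, Kasteleyn and Ginibre 1971). Enlarging $B$ conditions on an increasing event, and increasing $t$ reweights by a decreasing function. Therefore
$$
m_i(t,B)\text{ is non-decreasing in }B\text{ and non-increasing in }t. \tag{8}
$$

For $i\notin B_t$, define
$$
\bar y_{i,t}=\frac{m_i(t,B_t)}{T-t},\qquad \underline y_{i,t}=\frac{m_i(t+1,B_t)}{T-t},
$$
and set both to zero for $i\in B_t$. Thus $\bar y_{i,t}=\mathbb P(\sigma_i=t\mid B_t)$ and $\mathbb E\bar y_{i,t}\le1/T$. Let $y_{i,t}$ be $\underline y_{i,t}$ rounded down to a multiple of $T^{-2}$. By (8), $y_{i,t}\le\bar y_{i,t}$.

We have $y_{i,T-1}=0$. For $t\le T-2$, we have $y_{i,t}\le1/(T-t)\le1/2$, and (7) gives
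$$
\frac{y_{i,t}}{1-y_{i,t}}\le\frac{m_i(t+1,B_t)}{T-t-1}\le e^{a_i-1+d_i}\qquad(i\notin B_t).
$$
So $y_{i,t}\in\mathcal Y_i$ in all cases.

**• Proving that the firm can use $y_{i,t}$ while keeping $A_t\subseteq B_t$.**

Fix $t\le T-2$ and $B_t=B$. Given $X$, each member of $X\setminus B$ has date $t$ independently with probability $1/(T-t)$. The law of $D=B_{t+1}\setminus B$ therefore satisfies
$$
\mathbb P(D\mid B)\propto(T-t-1)^{-|D|}\,\mu_{t+1}(S\supseteq D\mid B).
$$
For $i\notin B\cup D$, (8) gives
$$
\frac{\mathbb P(D\cup\{i\}\mid B)}{\mathbb P(D\mid B)}=\frac{m_i(t+1,B\cup D)}{T-t-1}\ge\frac{m_i(t+1,B)}{T-t-1}.
$$
Since $m_i\le1$, the conditional probability of $i\in D$ is at least $\underline y_{i,t}$, whatever the other coordinates are. Revealing coordinates one at a time, we can couple $D$ with a set $D'\subseteq D$ that contains each $i$ independently with probability $y_{i,t}$. For $t=T-1$, take $D'=\emptyset$.

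The firm stores $B_t$ privately and quotes the prices (2) for $y_{i,t}$. The real buyers then have the law of $D'$. After observing them, the firm samples $D$ from its conditional law in the coupling and sets $B_{t+1}=B_t\cup D$.

This is an admissible randomized policy. Its stored process has the ideal law, and $A_t\subseteq B_t$ for all $t$. Consequently,
$$
L_i:=\mathbb P(i\in X\setminus A_T)=\sum_t\mathbb E(\bar y_{i,t}-y_{i,t}).
$$

**• Proving $\tilde J\ge\ln Z-\sum_iv_iL_i-2\Lambda\ln T/T$.**

We have $\ln Z=\mathbb Ef(X)+H(X)$ and $H(\sigma)=H(X)+\mathbb E|X|\ln T$. The chain rule and subadditivity give $H(\sigma)\le\sum_{i,t}\mathbb Eh(\bar y_{i,t})$. Since $h(y)\le y(1-\ln y)$,
$$
\ln Z\le\mathbb E\Phi(X)+\sum_{i,t}\mathbb E\big[\bar y_{i,t}(a_i-\ln\bar y_{i,t})\big]. \tag{9}
$$

For $i\notin B_t$, (7) implies
$$
a_i-\ln\bar y_{i,t}=1+\ln\frac w{m_i(t,B_t)}\le1+\ln(1+e^{\theta_i})=v_i-d_i .
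$$
Drop the indices on $y$ and $\bar y$. Using $y\le\bar y$, and $\ln(1-y)\ge-2y$ for $y\le1/2$, we obtain
$$
g_i(y)\ge\bar y(a_i-\ln\bar y)-(v_i-d_i)(\bar y-y)-(2+d_i/2)y^2. \tag{10}
$$
For $i\in B_t$, both sides are zero. Furthermore, $2+d_i/2\le2v_i$,
$$
\sum_t\mathbb Ey_{i,t}^2\le\sum_{t=0}^{T-2}\frac1{T(T-t)}\le\frac{\ln T}T,
\qquad
\mathbb E\Phi(A_T)\ge\mathbb E\Phi(X)-\sum_id_iL_i .
$$
Summing (10) and applying (9) proves the claim.

**• Proving that one period without sales changes the posterior little.**

Fix $1\le t\le T-2$ and let $\Delta_i=\mathbb E[m_i(t,B_t)-m_i(t+1,B_t)]$, which is non-negative by (8). We claim that
$$
\|\Delta\|_2\le3\sqrt N/t. \tag{11}
$$

Let $\mathsf P$ be the joint law of $(B_t,X)$. Define a second law by
$$
\mathsf Q(B,S)=\mathbb P(B_t=B)\,\mu_{t+1}(S\mid B).
$$
With $\lambda=\ln\frac{T-t}{T-t-1}$, the log-ratio $\ln(\mathsf Q/\mathsf P)$ equals $-\lambda|S|$ plus a function of $B$. The two laws have the same $B$-marginal, so
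$$
\mathrm{KL}(\mathsf Q\|\mathsf P)\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\mathrm{KL}(\mathsf P\|\mathsf Q)=\lambda\sum_i\Delta_i. \tag{12}
$$

For a lower bound, we condition on $S$ instead. Under $\mathsf P$, each member of $S$ belongs to $B$ independently with probability $\alpha=t/T$. Put $x_i=\mathsf P(i\in S)$ and $x_i'=\mathsf Q(i\in S)=x_i-\Delta_i$. Because $\mathsf Q(i\in B)=\alpha x_i$,
$$
b_i:=\mathsf Q(i\in B\mid i\in S)=\alpha x_i/x_i'\in[\alpha,1].
$$
Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Together with the chain rule and convexity, this gives
$$
\mathrm{KL}(\mathsf Q\|\mathsf P)\ge\sum_ix_i'\,\mathrm{kl}(b_i\|\alpha),
$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. For $b\ge\alpha$,
$$
\mathrm{kl}(b\|\alpha)=\int_\alpha^b\frac{b-u}{u(1-u)}\,du\ge\frac{(b-\alpha)^2}{2b(1-\alpha)}.
$$
Substituting $b_i$ and using $x_i\le1$, we get
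$$
\mathrm{KL}(\mathsf Q\|\mathsf P)\ge\frac\alpha{2(1-\alpha)}\sum_i\frac{\Delta_i^2}{x_i}\ge\frac t{2(T-t)}\|\Delta\|_2^2 .
$$
Combine this with (12) and $\sum_i\Delta_i\le\sqrt N\|\Delta\|_2$. Since $2(T-t)\lambda\le4\ln2<3$, we obtain (11).

**• Summing the missed sales.**

The periods $t=0$ and $t=T-1$ together contribute at most $2\Lambda/T$ to $\sum_iv_iL_i$. Rounding contributes at most $\Lambda/T$ in total. For every other period, (11) and Cauchy–Schwarz give
$$
\sum_iv_i\,\mathbb E(\bar y_{i,t}-\underline y_{i,t})\le\frac{3\Lambda}{t(T-t)}=\frac{3\Lambda}T\Big(\frac1t+\frac1{T-t}\Big).
$$
These terms sum to at most $3(1+2\ln T)\Lambda/T$. Thus $\sum_iv_iL_i\le(6+6\ln T)\Lambda/T$, and the proposition follows. ∎

## Appendix B: Proof of Theorem 2

We first optimize $\tilde J$ over the grids $\mathcal Y_i$ in time $T^{O(T)}\mathrm{poly}(N)$. We then shorten the horizon.

For $U\in(0,1]^N$, write $\Gamma(A,y,U)=A\cup\{i\notin A:U_i\le y_i\}$. With $U$ uniform, the dynamic program for $\tilde J$ is
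$$
\tilde V_T=\Phi,\qquad Q_t(A,y)=\sum_{i\notin A}g_i(y_i)+\mathbb E\,\tilde V_{t+1}(\Gamma(A,y,U)),\qquad \tilde V_t(A)=\max_yQ_t(A,y).
$$
Randomization and dependence on history cannot improve on this value. Proposition 1, Theorem 1 and (4) therefore give
$$
\ln Z-(6+8\ln T)\Lambda/T\le\tilde V_0(\emptyset)\le\ln Z. \tag{13}
$$

**• Proving $|\tilde V_t(A\cup\{i\})-\tilde V_t(A)|\le v_i$.**

From $A$, the firm can imitate an optimal policy for $A\cup\{i\}$ and never sell to $i$. This loses at most $d_i$ in $\Phi$.

From $A\cup\{i\}$, it can imitate an optimal policy for $A$ by simulating $i$'s decisions. This does not lower $\Phi$. It forgoes only $i$'s rewards, whose expectation is at most $\ln(1+e^{\theta_i})$ by (5).

**• Proving that a sampled tree of size independent of $N$ suffices.**

At time $t$, build a tree of depth $T-t$ in which each internal node has $M=T^8$ children. Attach an independent uniform vector $U^n$ to each non-root node $n$. Set $\hat V_n=\Phi$ at the leaves. At internal nodes, set
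$$
\hat Q_n(A,y)=\sum_{i\notin A}g_i(y_i)+\frac1M\sum_{n'\text{ child of }n}\hat V_{n'}(\Gamma(A,y,U^{n'})),\qquad \hat V_n(A)=\max_y\hat Q_n(A,y).
$$
Let $e_t=\mathbb E\max_{A,y}|\hat Q_{\rm root}(A,y)-Q_t(A,y)|$, with $e_T=0$.

Fix $(A,y)$ and consider the average of $\tilde V_{t+1}(\Gamma(A,y,U^{n'}))$ over the root's children. Changing one coordinate $U_i^{n'}$ changes it by at most $v_i/M$. By the bounded-differences inequality (McDiarmid 1989), the centered average is sub-Gaussian with variance proxy $\sum_iv_i^2/(4M)$.

There are at most $(T^2/2+2)^N\le T^{2N}$ pairs $(A,y)$. The expected largest deviation among them is therefore at most
$$
\Big(\frac{\sum_iv_i^2}{2M}\ln(2T^{2N})\Big)^{1/2}\le\Lambda\Big(\frac{3\ln T}{2M}\Big)^{1/2}=:\zeta .
$$
The triangle inequality gives $e_t\le e_{t+1}+\zeta$, so $e_t\le(T-t)\zeta$.

In each period, our policy draws a fresh tree and plays a maximizer $\hat y_t$ of $\hat Q_{\rm root}(A_t,\cdot)$. Telescoping gives
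$$
\tilde V_0(\emptyset)-\tilde J=\sum_t\mathbb E\big[\tilde V_t(A_t)-Q_t(A_t,\hat y_t)\big]\le2\sum_te_t\le T(T+1)\zeta\le\frac\Lambda T. \tag{14}
$$
Also $e_0\le T\zeta\le\Lambda/(3T)$. By Markov's inequality, the first tree's value is within $\Lambda/T$ of $\tilde V_0(\emptyset)$ with probability at least $2/3$.

**• Proving that one minimum cut solves the tree problem.**

At each internal node $n$, introduce variables $z_{i,n}\in\mathcal Y_i\cup\{1\}$. The value $1$ means that $i$ has already adopted. Any other value is her purchase probability at that node. At leaves, take $z_{i,n}\in\{0,1\}$. Impose
$$
z_{i,\rm root}=1\iff i\in A_t,\qquad z_{i,n'}=1\iff z_{i,n}\ge U_i^{n'}
$$
for every child $n'$ of $n$. Feasible assignments correspond exactly to choices of an action at each internal node.

Write $|n|$ for depth and set $g_i(1)=0$. Then $\hat V_{\rm root}(A_t)$ is the maximum of
$$
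\sum_{n\text{ internal}}M^{-|n|}\sum_ig_i(z_{i,n})+\sum_{n\text{ leaf}}M^{-|n|}\sum_{i<j}q_{ij}z_{i,n}z_{j,n},
$$
and a maximizer supplies $\hat y_t$.

Encode each $z_{i,n}$ by the binary variables $\mathbf 1\{z_{i,n}\ge u\}$, one for each positive value $u$ it can take. The first sum is linear in these variables. Every constraint, including consistency of the encoding, fixes a variable or consists of inequalities of the form $\xi\le\xi'$. Since $q_{ij}\ge0$, each product in the second sum can be replaced by a new binary variable bounded above by both factors.

Maximizing a linear function of binary variables under such constraints is a maximum-weight closure problem, which reduces to one minimum cut (Picard 1976). The graph has size $T^{O(T)}N^2$.

**• Reducing the horizon.**

Given $K$, put $\ell=\lfloor T/K\rfloor$ and $K'=\lfloor T/\ell\rfloor$. Then $K\le K'<2K$ and $\ell K'\le T<\ell(K'+1)$.

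Consider the instance with horizon $K'$ and with $a_i$ replaced by $a_i+\ln\ell$. Its parameters satisfy $\theta_i-1/K'\le\theta_i'\le\theta_i$. Hence
$$
\Lambda'\le\Lambda,\qquad \ln Z-\Lambda/K'\le\ln Z'\le\ln Z. \tag{15}
$$

Run the policy above on this shorter instance, using $\ell$ real periods for each of its periods. Suppose it assigns probability $y$ to an agent. In step $s=0,\dots,\ell-1$ of the block, offer her the purchase probability
$$
\frac{y/\ell}{1-sy/\ell}
$$
if she has not yet bought. Make no offers after the last block.

She then buys within the block with probability $y$, independently of the other agents. Her purchase odds in any step are at most $y/(\ell(1-y))$. By (2), her margin apart from the peer term is at least $a_i+\ln\ell-\ln\frac y{1-y}$, which is its value in the shorter instance. In particular, her price is at least $C+1-d_i$. Peer revenue can only increase, because purchases in different blocks occur in different periods.

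The real profit is thus at least that of the shorter instance. Applying (13) and (14) to that instance, together with (15), gives
$$
J\ge\ln Z-\frac{(8+8\ln K')\Lambda}{K'}\ge\ln Z-\eta(K)\Lambda .
$$
The same three error terms bound the error of the first tree's value as an estimate of $\ln Z$. ∎

## Appendix C: Proof of Theorem 3

We use two known results. There is an absolute $c_0>0$ such that both of the following are NP-hard:

- approximating the maximum $k$-cut of a graph within a factor $1-c_0/k$, for each fixed $k\ge2$ (Kann et al. 1997; see Crescenzi, Silvestri and Trevisan 2001 for the removal of weights);
- approximating the maximum acyclic subgraph of a directed graph within a factor $1-c_0$ (Newman 2001).

Set $c=c_0/31$. Let $\epsilon=c/T$ in part 1 and $\epsilon=c$ in part 2.

**• Constructing the market.**

Take an input graph with edge set $E$ and no loops or isolated vertices. In part 1, an edge is *good* if its endpoints receive different colors out of $T$. In part 2, an arc is *good* if it points forward in a vertex ordering. Let $\kappa\ge1/2$ be the largest achievable fraction of good edges.

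Replace each vertex $u$ by $\deg u$ agents, counting both incoming and outgoing arcs in the directed case. Then $N=2|E|$. In part 2, put $T=N$, which is at least the number of vertices. Let $q\ge2$ be the smallest integer with
$$
2(2+\ln(qT))/q\le\epsilon .
$$

For each edge from $u$ to $u'$, let every copy of $u$ influence every copy of $u'$ with weight $q/(\deg u\,\deg u')$. In part 1, make these weights symmetric. Each original edge carries total weight $q$, and $q|E|=qN/2$. We have $d_i=q$ in part 1 and $d_i\le q$ in part 2.

Set $r=0$, $C=q$ and $p_i=C+1-\lceil\ln T\rceil$. Then $\theta_i\in(-1,0]$, $a_i\ge-\ln T$ and $\Lambda\le2qN$.

**• Proving that a good solution gives high profit.**

Use an optimal coloring or ordering to assign a period to each vertex. Make each copy a single offer in that period, with purchase probability $1-1/q$. Each agent contributes $R_i(1-1/q)\ge-\ln(qT)$. Identity (3) does not require symmetry, and it gives
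$$
V\ge(1-1/q)^2\kappa\frac{qN}2-N\ln(qT)\ge\kappa\frac{qN}2-N(1+\ln(qT)).
$$

**• Proving that high profit gives a good solution.**

Suppose a polynomial-time policy has $J\ge V-\epsilon\Lambda$. Inequality (5) also does not require symmetry, and it bounds the first term of (3) by $N\ln2$. The policy's expected peer revenue is therefore at least
$$
\kappa\frac{qN}2-N(2+\ln(qT))-2\epsilon qN\ge(\kappa-5\epsilon)\frac{qN}2 .
$$

Simulate the policy and choose one copy of each vertex uniformly at random. Assign the vertex that copy's purchase period, or $T-1$ if it never buys. Use these periods as colors in part 1, and sort the vertices by them in part 2. An edge is good whenever its chosen copies generated peer revenue on it. The expected fraction of good edges is thus at least $\kappa-5\epsilon$.

This fraction never exceeds $\kappa$. By Markov's inequality, with probability at least $2/3$ it is at least $\kappa-15\epsilon\ge(1-30\epsilon)\kappa$. The simulation can be performed in polynomial time with exponentially small statistical error, and repetition raises the success probability. Since $30c<c_0$, we obtain a randomized polynomial-time algorithm for an NP-hard problem. ∎
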